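# Testing for jumps in integral fractional processes with follow-up observations: sharp detection and localization boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integral fractional process with Hurst exponent $H\in(0,1)$ is observed on a grid of mesh $1/n$ and may contain one jump. Its volatility is deterministic, positive and Hölder continuous of order above $1-H$. We determine how small a jump can be detected if $m$ further exact observations, $n^\varepsilon\le m\le n$, may be placed adaptively in $r\ge1$ stages. In units of the interpolation error of one increment, the boundary is
$$z_n=\sqrt{2\log(n/m)+H^{-1}\log^{(r+1)}n},$$
where $\log^{(k)}$ is the $k$-fold logarithm. If $z_n\to\infty$, the smallest sum of error probabilities against a jump of size $z_n+x$ at a uniformly distributed time converges to $\Phi(-x)$. The lower bound holds even when $H$ and the volatility are known, and it is attained by a test that knows neither. The same boundary governs the estimation of the jump time. If all $n$ observation times may be chosen freely, the detection rate is $n^{-H}\sqrt{\log^{(r+1)}n}$. Hence no design beats the rate $n^{-H}$, and this rate is attainable exactly when $r\ge\log^*n-O(1)$.

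## 1. Introduction

We study how small a jump in a fractional process can be and still be found, when the statistician has some control over the observation times. The process is
$$X_t=\int_0^t\sigma_s\,dB^H_s+J_t,\qquad t\in[0,1],$$
with a fractional Brownian motion $B^H$, a volatility $\sigma$ and a jump component $J$.

Motivated by rough volatility, Bibinger and Sonntag (2023) carry the Gumbel test of Lee and Mykland (2008) over to this model. From the observations $X_{j/n}$, and without knowing $H$, they detect jumps of size $n^{-\gamma}$ for every $\gamma<H$ and locate them with error $O_{\mathbb P}(n^{-1})$. Their critical value corresponds to a jump of order $n^{-H}\sqrt{\log n}$. They argue that both rates are optimal, because an increment has size $n^{-H}$ and the mesh is $n^{-1}$.

Both arguments refer to the grid. In applications, a suspicious movement can often be re-examined with finer data, and Christensen et al. (2014) show that this may change the verdict. Refining an interval shrinks the continuous increments and leaves a jump intact, so a few well-placed observations could help a great deal.

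We determine exactly how much they help. With $m$ follow-up observations in $r$ stages, the squared standardized jump size at the detection boundary is $2\log(n/m)+H^{-1}\log^{(r+1)}n$. The first term is the price of the limited budget. The second is the price of the limited number of stages, and it is larger for rougher paths. For example, one follow-up stage with $n/\log n$ observations replaces the usual $2\log n$ by $(2+1/H)\log\log n$, and no procedure does better. We obtain the limit of the optimal risk throughout the critical window, and an equally sharp result for localization. For designs that need not start from a grid, we find the optimal rate for every number of stages.

Repeatedly discarding unpromising coordinates is the idea of distilled sensing (Haupt et al., 2011) and sequential thresholding (Malloy and Nowak, 2014). Castro (2014) gives lower bounds for such problems without a limit on the number of stages. Closest to our question are Goyal and Saks (2010), for noisy Boolean queries, and Agarwal et al. (2017), for finding biased coins. They show that iterated logarithms and $\log^*n$ govern the trade-off between stages and samples. Those trade-offs concern independent noise and orders of magnitude. In regression with independent errors, Hall and Molchanov (2003) and Lan et al. (2009) accelerate the estimation of a change point by adaptive sampling. Our initial screening uses the inverse covariance matrix, as in Hall and Jin (2010), where the integral of the reciprocal spectral density already appears in a detection boundary. To our knowledge, the multistage boundary and the limiting risk are new even for Brownian motion.

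The difficulty in the lower bound is that all observations come from one dependent path, at arbitrary times that depend on this path. We deal with it by replacing the jump with a sequence of continuous substitutes, one for each stage. A procedure cannot tell a substitute from the jump until it samples a particular small set, and it has too little information to find that set. The last substitute is undetectable even from the entire path.

Section 2 describes the model and the sampling schemes, and Section 3 constructs the test. The main results are in Section 4. Section 5 concludes, and Section 6 contains the proofs.

## 2. Model, assumptions, and testing problem

### 2.1. Observation model

Let $Y_t=\int_0^t\sigma_s\,dB_s^H$ be the pathwise Riemann–Stieltjes integral, and let $X=Y+J$. We call $((j-1)/n,j/n]$ the $j$th *cell* and write $\Delta_jX=X_{j/n}-X_{(j-1)/n}$.

A *scheme with $r$ follow-up stages* selects finite sets $T_0\subset T_1\subset\dots\subset T_r\subset[0,1]$. It may use a random seed $U$ independent of $X$. The set $T_0$ is a measurable function of $U$, and $T_k$ is a measurable function of $U$ and $(t,X_t)_{t\in T_{k-1}}$. Tests and estimators are measurable functions of $U$ and $(t,X_t)_{t\in T_r}$. We consider two kinds of scheme.

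- A *grid scheme with budget $m$* has $T_0=\{0,1/n,\dots,1\}$ and $|T_r\setminus T_0|\le m$.
- A *free scheme* has an arbitrary $T_0$ and $|T_r|\le n$.

These constraints must hold for all possible data. Since $r$ may depend on $n$, fully sequential sampling is included.

### 2.2. Testing problem

Under the null hypothesis $\mathbb P_0$ we have $J=0$. Under the alternative $\mathbb P_{\tau,\delta}$ we have $J=\delta\mathbf 1_{[\tau,1]}$. For a jump size $\delta(\tau)$, the risk of a test $\varphi$ is
$$R(\varphi,\delta)=\mathbb P_0(\varphi=1)+\int_0^1\mathbb P_{\tau,\delta(\tau)}(\varphi=0)\,d\tau .$$

Put $c_H=\Gamma(2H+1)\sin(\pi H)$ and
$$f_H(\lambda)=4c_H\sin^2(\lambda/2)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H},\qquad I_H=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\lambda}{f_H(\lambda)} .$$
The standardized increments $Z_j=n^H\Delta_jB^H$ have covariances $(2\pi)^{-1}\int_{-\pi}^\pi e^{ik\lambda}f_H(\lambda)\,d\lambda$. By Kolmogorov's interpolation formula, $1/I_H$ is the variance of one term of this stationary sequence given all the others.

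Let $\log^{(0)}n=n$ and $\log^{(k+1)}n=\max\{1,\log(\log^{(k)}n)\}$. Let $\log^*n$ be the least $k$ with $\log^{(k)}n=1$. For $x\in\mathbb R$ define
$$z_n=\sqrt{2\log(n/m)+H^{-1}\log^{(r+1)}n},\qquad 
\delta_{n,x}(\tau)=(z_n+x)\,\frac{\sigma_{\lceil n\tau\rceil/n}\,n^{-H}}{\sqrt{I_H}} . \tag{1}$$
The standard normal distribution function is denoted by $\Phi$.

### 2.3. Regularity assumptions

**Assumption 2.1.** The volatility $\sigma$ is deterministic, positive and $\alpha$-Hölder continuous on $[0,1]$, for some $\alpha\in(1-H,1]$.

This is the regularity condition of Bibinger and Sonntag (2023), imposed on a deterministic volatility.

**Assumption 2.2.** The integers $r=r_n\ge1$ and $m=m_n$ satisfy $n^\varepsilon\le m\le n$ for some $\varepsilon>0$, and $z_n\to\infty$.

The last condition holds whenever $r$ is fixed. It also holds for arbitrary $r$ whenever $m=o(n)$.

## 3. Construction of the test

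The following heuristic explains (1). Splitting a cell into $L$ parts multiplies the squared signal-to-noise ratio by about $L^{2H}$. The last stage must remove all false candidates, so it needs $L_r^{2H}\approx\log n$. The preceding stage must thin out the candidates enough to pay for this, so it needs $L_{r-1}^{2H}\approx\log L_r$. Continuing backwards gives $L_1^{2H}\approx\log^{(r)}n$. The budget then allows us to refine a fraction $m/(nL_1)\approx e^{-z_n^2/2}$ of the cells.

We first estimate $H$ and the local scale. Let $(\tilde\Delta_i)$ be the sequence $(\Delta_iX)$ with one entry of largest modulus replaced by zero. For $j\ge2$, let $\mathcal N_j\subset\{2,\dots,n\}$ be a block of $\lfloor\sqrt n\rfloor$ consecutive indices containing $j$. Using second-order increments as in Coeurjolly (2001), set
$$\hat H=\frac1{\log4}\log\frac{\sum_{i=4}^n(\tilde\Delta_i+\tilde\Delta_{i-1}-\tilde\Delta_{i-2}-\tilde\Delta_{i-3})^2}{\sum_{i=4}^n(\tilde\Delta_i-\tilde\Delta_{i-1})^2},\qquad
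\hat s_j^2=\frac{\sum_{i\in\mathcal N_j}(\tilde\Delta_i-\tilde\Delta_{i-1})^2}{(4-4^{\hat H})\,|\mathcal N_j|}.$$
If $\hat H\notin(0,1)$, or if a statistic is undefined, the test accepts.

Let $D=\lceil e^{\sqrt{\log n}}\rceil$, and let $\Sigma(H)$ be the covariance matrix of $2D+1$ consecutive variables $Z_j$, indexed by $-D,\dots,D$. Define
$$w_k(H)=\frac{(\Sigma(H)^{-1})_{k0}}{\sqrt{(\Sigma(H)^{-1})_{00}}},\qquad 
S_j=\frac1{\hat s_j}\sum_{|k|\le D}w_k(\hat H)\,\Delta_{j+k}X,\quad D<j\le n-D,$$
and put $w_k=0$ for $|k|>D$.

The test uses at most $\log^*n$ follow-up stages. Accordingly we replace $r$ by $\min\{r,\log^*n\}$, which does not change $z_n$. Let $\hat z$ be $z_n$ with $\hat H$ in place of $H$, and put
$$L_k=\Big\lceil\big(\hat z^3\log^{(r+1-k)}n\big)^{1/(2\hat H)}\Big\rceil,\qquad k=1,\dots,r .$$
The test $\varphi_n$ proceeds as follows.

1. Retain the cells with $|S_j|>\hat z+\hat z^{-1/2}$.
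2. At stage $k=1,\dots,r$, split each retained cell $j$ into $L_k$ equal parts. Keep the cell if one of these $L_k$ increments of $X$ exceeds $\hat s_j$ in modulus.
3. Reject if some cell survives stage $r$.

If a stage would bring the number of follow-up observations above $m/2$, the test stops and accepts.

To estimate the jump time with $q\ge0$ additional stages, start from the first surviving cell. At each additional stage, split the current interval into $\lfloor m/(2q)\rfloor$ equal parts and keep the part with the largest absolute increment. Let $\hat\tau_n$ be the right endpoint of the final interval, and set $\hat\tau_n=0$ if the test accepts.

## 4. Asymptotic properties and lower bounds

### 4.1. Level and power of the test

**Theorem 1.** *Under Assumptions 2.1 and 2.2, $\mathbb P_0(\varphi_n=1)\to0$. Moreover, for every $x\in\mathbb R$,*
$$\liminf_{n\to\infty}\ \inf_{\tau\in[n^{-1/2},\,1-n^{-1/2}]}\ \inf_{|\delta|\ge\delta_{n,x}(\tau)}\mathbb P_{\tau,\delta}(\varphi_n=1)\ge\Phi(x).$$

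Since its level tends to zero, $\varphi_n$ can be run alongside the Gumbel test without changing that test's asymptotic level.

### 4.2. The detection boundary

Our main result is that no scheme improves on Theorem 1.

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold, and let $x\in\mathbb R$. Then*
$$\liminf_{n\to\infty}\ \inf_\varphi R(\varphi,\delta_{n,x})\ge\Phi(-x).$$
*The infimum is over all tests based on grid schemes with budget $m$ and $r$ follow-up stages. Both scheme and test may depend on $H$, $\sigma$ and $x$.*

**Corollary 4.1.** *Under the same assumptions, $\inf_\varphi R(\varphi,\delta_{n,x})\to\Phi(-x)$. The test $\varphi_n$ attains this limit for every $H$, $\sigma$ and $x$.*

By the uniformity in Theorem 1, the limit is unchanged if the average over $\tau$ is replaced by the supremum over $[n^{-1/2},1-n^{-1/2}]$. Some special cases follow.

| Budget $m$ | Follow-up stages $r$ | Leading term of $z_n^2$ |
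|---|---|---|
| $n^\theta$, $0<\theta<1$ | any | $2(1-\theta)\log n$ |
| $n/\log n$ | $1$ | $(2+1/H)\log\log n$ |
| $n/\log n$ | at least $2$ | $2\log\log n$ |
| $n$ | $1$ | $H^{-1}\log\log n$ |
| $n$ | $2$ | $H^{-1}\log\log\log n$ |

### 4.3. Localization of jumps

**Theorem 3.** *Let Assumptions 2.1 and 2.2 hold. Fix $x\in\mathbb R$, an integer $q\ge0$ and $\beta\in(q-1,q)$. Then*
$$\sup_{\hat\tau}\int_0^1\mathbb P_{\tau,\delta_{n,x}(\tau)}\big(|\hat\tau-\tau|\le n^{-1}m^{-\beta}\big)\,d\tau\longrightarrow\Phi(x).$$
*The supremum is over all estimators based on grid schemes with budget $m$ and $r+q$ follow-up stages, while $\delta_{n,x}$ is still defined with $r$. The limit is attained by $\hat\tau_n$.*

Thus $r$ stages are needed to find a jump of this size, and each further stage improves the accuracy by a factor of order $m$. The two tasks cannot share a stage so as to gain a further power of $m$ with higher limiting probability.

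### 4.4. Arbitrary designs

For a constant jump size $\delta_n>0$, let $R_n^*$ be the infimum of $R(\varphi,\delta_n)$ over all tests based on free schemes with $r$ follow-up stages. Put
$$\bar I_H=\frac{16^H\,\Gamma(1+H)^2}{2\pi Hc_H}.$$

**Theorem 4.** *Let Assumption 2.1 hold, let $r=r_n\ge1$ be arbitrary, and put $z_n=(H^{-1}\log^{(r+1)}n)^{1/2}$.*

*(i) If $n^H\delta_n/z_n\to0$, then $R_n^*\to1$. If $n^H\delta_n/z_n\to\infty$, then $R_n^*\to0$.*

*(ii) Suppose that $\sigma\equiv1$, $z_n\to\infty$ and $\delta_n=az_nn^{-H}$ with $a>0$. Then*
$$\big(1-(a^2\bar I_H)^{1/(2H)}\big)_+\le\liminf_{n\to\infty}R_n^*\le\limsup_{n\to\infty}R_n^*\le\big(1-(a^2I_H)^{1/(2H)}\big)_+ .$$
*Furthermore, $\bar I_H\le2I_H$ for all $H\in(0,1)$, and $\bar I_{1/2}=I_{1/2}=1$.*

In the setting of (ii), giving up the equidistant initial stage therefore lowers the threshold for consistent detection by a factor of at most $\sqrt2$. For Brownian motion it gains nothing, and the limiting risk is $(1-a^2)_+$.

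**Corollary 4.2.** *Under Assumption 2.1, no free scheme has nontrivial asymptotic power against jumps of size $o(n^{-H})$. We have $R_n^*\to0$ for every sequence with $n^H\delta_n\to\infty$ if and only if $\log^*n-r_n$ is bounded above.*

## 5. Conclusion

The exponent $H$ in the detection rate of Bibinger and Sonntag (2023) cannot be improved by any choice of $n$ observation times. The logarithmic factor and the localization rate can both be improved, and Theorems 1–3 give the exact extent for follow-up sampling.

Two questions remain open. For free schemes with $H\ne1/2$, we determine the constant only up to a factor $\sqrt2$. When $z_n$ stays bounded, we determine the rate but not the limiting risk. The results are asymptotic and assume exact observations. We make no finite-sample claims, and observation noise at the finer scales would require a separate analysis.

## 6. Proofs

We write $B=B^H$, $z=z_n$ and $\underline\sigma=\min\sigma$. The positive constants $c,C$ may change from line to line and do not depend on $n$, $r$, $\tau$ or the scheme. The same uniformity holds for all $o(\cdot)$ terms. Throughout, $n$ is sufficiently large. Note that $z=O(\sqrt{\log n})$.

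### 6.1. Groundwork on Gaussian shifts

Apply the Love–Young inequality (Young, 1936) with a Hölder exponent of $B$ in $(\max\{1-\alpha,H-\alpha/2\},H)$. This gives a random variable $G$, with finite moments of all orders, such that
$$|Y_t-Y_s-\sigma_t(B_t-B_s)|\le G\,|t-s|^{H+\alpha/2}. \tag{2}$$
In particular, the centred Gaussian process $Y$ satisfies $\operatorname{Var}(Y_t-Y_s)\le C|t-s|^{2H}$.

On $[-\pi,\pi]$ we have
$$f_H(\lambda)=4c_H\sin^2(\lambda/2)\,|\lambda|^{-1-2H}\big(1+|\lambda|^{1+2H}\Xi(\lambda)\big), \tag{3}$$
where $\Xi(\lambda)=\sum_{k\ne0}|\lambda+2\pi k|^{-1-2H}$ is smooth, even and convex.

We may take $B$ to be defined on $\mathbb R$. By its spectral representation, its Cameron–Martin space $\mathcal H$ consists of the real functions
$$h(t)=\frac1{2\pi}\int\frac{e^{it\xi}-1}{i\xi}\,\psi(\xi)\,d\xi,\qquad 
\|h\|^2=\frac1{2\pi c_H}\int|\psi(\xi)|^2|\xi|^{2H-1}d\xi<\infty. \tag{4}$$
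Here $\psi$ is the Fourier transform of $h'$. There is a linear isometry $h\mapsto N_h$ into the Gaussian space of $B$ such that $\mathbb E[N_hB_t]=h(t)$. Consequently $|h(t)-h(s)|\le\|h\|\,|t-s|^H$. For $a>0$, the function $t\mapsto h(at-b)-h(-b)$ has norm $a^H\|h\|$.

Passing to the limit in Riemann sums gives
$$g_h(t):=\mathbb E[N_hY_t]=\int_0^t\sigma\,dh .$$
With $\mathcal L_h=\exp(N_h-\|h\|^2/2)$, the Cameron–Martin formula reads
$$\mathbb P\big((U,Y+g_h)\in A\big)=\mathbb E\big[\mathcal L_h\mathbf 1_A(U,Y)\big].$$
Under the measure $\mathcal L_h\,d\mathbb P$, the variable $\log\mathcal L_h$ is normal with mean $\|h\|^2/2$ and variance $\|h\|^2$. Splitting at $\mathcal L_h=e^\Lambda$, we obtain for $\|h\|\le\nu$ and $\Lambda\ge0$ that
$$\mathbb P\big((U,Y+g_h)\in A\big)\le\Phi\Big(\frac{\nu^2-2\Lambda}{2\nu}\Big)+e^\Lambda\,\mathbb P\big((U,Y)\in A\big). \tag{5}$$

We say that $h$ *varies only on* an interval if it is constant on each side of that interval. The next lemma uses the standard truncated second moment method; see Ingster and Suslina (2003).

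**Lemma 6.1.** *Fix $\eta\in(0,1)$. Let $\tau\mapsto h_\tau\in\mathcal H$ be piecewise constant on $(0,1]$, with $\|h_\tau\|^2\le2(1-\eta)\log n$. Suppose that $h_\tau$ varies only on an interval that contains $\tau$ and has length at most $n^{-1+o(1)}$. Then*
$$\sup_A\Big|\int_0^1\mathbb P\big((U,Y+g_{h_\tau})\in A\big)\,d\tau-\mathbb P\big((U,Y)\in A\big)\Big|\to0 .$$

*Proof.* Suppose that $h$ and $\tilde h$ vary only on intervals of length at most $w$, at distance $\rho\ge w$ from each other. Away from the origin, the Fourier transform of $|\xi|^{2H-1}$ is a constant multiple of $|t|^{-2H}$, the constant being zero for $H=1/2$. After mollifying and passing to the limit, we get
$$\langle h,\tilde h\rangle=\text{const}\cdot\iint|s-t|^{-2H}\,dh(s)\,d\tilde h(t).$$
Integrate by parts in both variables, and use that the oscillation of $h$ is at most $\|h\|w^H$. This yields
$$|\langle h,\tilde h\rangle|\le C\,\|h\|\,\|\tilde h\|\,(w/\rho)^{2H}. \tag{6}$$

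Put $M_\tau=\mathcal L_{h_\tau}\mathbf 1\{\mathcal L_{h_\tau}\le n^{1-\eta/2}\}$. The normal tail bound used for (5) shows that $\mathbb EM_\tau\to1$ uniformly in $\tau$. Pairs with $|\tau-\tau'|\le n^{-1+\eta/4}$ contribute at most $2n^{-\eta/4}$ to $\mathbb E(\int M_\tau\,d\tau)^2$. For all other pairs, (6) gives
$$\mathbb E[M_\tau M_{\tau'}]\le\exp\langle h_\tau,h_{\tau'}\rangle\le\exp\big(n^{-H\eta/2+o(1)}\big)=1+o(1).$$
Hence $\int M_\tau\,d\tau\to1$ in $L^2$. It follows that $\int\mathcal L_{h_\tau}d\tau\to1$ in $L^1$, which proves the claim. ∎

### 6.2. Asymptotic behaviour of the screening statistics

Put $\zeta_j=\sum_kw_k(H)Z_{j+k}$, which is standard normal, and let $j^*=\lceil n\tau\rceil$.

**Lemma 6.2.** *There are $\kappa>0$ and events $\Omega_n$, depending only on $B$, with $\mathbb P(\Omega_n)\to1$ and the following property. On $\Omega_n$, for all $\tau$, all $\delta\in\mathbb R$ and all $D<j\le n-D$,*
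$$|\hat H-H|+\Big|\frac{n^H\hat s_j}{\sigma_{j/n}}-1\Big|+\Big|S_j-\zeta_j-\frac{\delta\,w_{j^*-j}(\hat H)}{\hat s_j}\Big|\le n^{-\kappa},\qquad 
w_0(\hat H)\ge\sqrt{I_H}-CD^{-H/2}.$$

*Proof.* With probability tending to one, $G\le\log n$ and $\max_i|Z_i|\le\log n$. By (2) we then have
$$n^H\Delta_iY=\sigma_{j/n}Z_i+O(n^{-\alpha/2}\log n)\qquad\text{for }|i-j|\le2\sqrt n. \tag{7}$$

The sequences $Z_i-Z_{i-1}$ and $Z_i+Z_{i-1}-Z_{i-2}-Z_{i-3}$ have bounded spectral densities. Their variances are $4-4^H$ and $4^H(4-4^H)$. The average of their squares over a block of length $\lfloor\sqrt n\rfloor$ therefore has variance $O(n^{-1/2})$. By the equivalence of moments for Gaussian quadratic forms and a union bound, all these averages lie within $n^{-1/8}$ of their means with probability tending to one. Let $\Omega_n$ be the intersection of the events mentioned so far.

Whatever the jump, $\tilde\Delta_i\ne\Delta_iY$ for at most two indices, and $\max_i|\tilde\Delta_i|\le\max_i|\Delta_iY|$. These indices change the normalized block averages by $O(n^{-1/2}\log^2n)$. Splitting the sums in $\hat H$ into blocks and using (7), we obtain the bounds for $\hat H$ and $\hat s_j$.

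Locally uniformly in $H$ we have $f_H(\lambda)\ge c\sin^2(\lambda/2)$. Hence the smallest eigenvalue of $\Sigma(H)$ is at least $cD^{-2}$. The entries of $\Sigma(H)$ have bounded derivatives in $H$, and $(\Sigma^{-1})_{00}\ge1$. It follows that the $\ell^1$ norms of $w(H)$ and $\partial_Hw(H)$ are at most $D^C=n^{o(1)}$. Together with (7), this gives the bound for $S_j$, after decreasing $\kappa$.

Finally, $w_0(H)^2$ is the supremum of
$$\Big(\frac1{2\pi}\int_{-\pi}^\pi P\Big)^2\Big/\Big(\frac1{2\pi}\int_{-\pi}^\pi|P|^2f_H\Big)$$
over trigonometric polynomials $P$ of degree at most $D$ with real Fourier coefficients. By (3), the function $p(\lambda)=1/f_H(\max\{|\lambda|,D^{-1/4}\})$ has Lipschitz constant $O(D^{1/2})$. Also, both $\int p$ and $\int p^2f_H$ equal $2\pi I_H+O(D^{-H/2})$. Jackson's theorem provides such a $P$ with $\|P-p\|_\infty=O(D^{-1/2})$. Thus $w_0(H)^2\ge I_H-CD^{-H/2}$. Replacing $H$ by $\hat H$ costs only a negative power of $n$. ∎

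**Proof of Theorem 1.** Recall that here $r\le\log^*n$. Put $a_k=\log^{(r+1-k)}n$ and $\bar L_k=(z^3a_k)^{1/(2H)}$. The sequence $(a_k)$ is increasing, with $a_k\ge\max\{1,k/2\}$ and $a_{k+1}\le e^{a_k}$. On $\Omega_n$ we have $\bar L_k/2\le L_k\le2\bar L_k$ for all $k$, and $|\hat z-z|\le n^{-\kappa/2}$.

Let $A_{j,k}$ be the event that, for some integer $L\ge\bar L_k/2$, one of the increments of $Y$ over the $L$ equal parts of cell $j$ exceeds $\underline\sigma n^{-H}/2$ in modulus. Gaussian tail bounds give
$$\mathbb P(A_{j,k})\le\sum_{L\ge\bar L_k/2}L\,e^{-cL^{2H}}\le e^{-cz^3a_k}. \tag{8}$$
On $\Omega_n$, a cell without a jump can survive stage $k$ only if $A_{j,k}$ occurs. Since $a_r=\log n$, the probability that any such cell survives stage $r$ tends to zero. This proves the claim under $\mathbb P_0$.

Next we bound the expected number of follow-up observations on $\Omega_n$, ignoring the stopping rule. The cells with $|j-j^*|\le D$ use at most $2r(2D+1)\bar L_r=n^{o(1)}=o(m)$ observations. Any other cell passes the screening only if $|\zeta_j|>z+z^{-1/2}/2$. The expected cost of these cells at stage 1 is therefore at most
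$$2n\bar L_1e^{-z^2/2-\sqrt z/2}\le2m\,z^{3/(2H)}e^{-\sqrt z/2}=o(m).$$
Since $n\le me^{z^2/2}$, their expected cost at all later stages is at most
$$\sum_{k=1}^{r-1}2n\bar L_{k+1}e^{-cz^3a_k}\le m\sum_{k=1}^{r-1}e^{-z^2a_k}=o(m).$$
By Markov's inequality, the stopping rule applies with probability $o(1)$.

It remains to consider the cell $j^*$. Since $n^H|\delta|\to\infty$, it passes every follow-up stage on $\Omega_n\setminus A_{j^*,1}$. By Lemma 6.2 and $zD^{-H/2}\to0$, we have on $\Omega_n$ that
$$|S_{j^*}|\ge\operatorname{sgn}(\delta)\,\zeta_{j^*}+z+x-o(1).$$
So this cell passes the screening with probability at least $\Phi(x)-o(1)$. ∎

### 6.3. Continuous substitutes for a jump

**Lemma 6.3.** *For every interval $(s,t]\subset[0,1]$ there is $h\in\mathcal H$, varying only on $[s,t]$, such that $g_h=0$ on $[0,s]$, $g_h=1$ on $[t,1]$, and*
$$\|h\|^2\le\bar I_H\,\underline\sigma^{-2}(t-s)^{-2H}.$$

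We call $h$ the *ramp* over $(s,t]$.

*Proof.* Let $F$ be the $\mathrm{Beta}(H+\frac12,H+\frac12)$ distribution function. By Poisson's integral for the Bessel function $\mathrm J_H$, the Fourier transform of $F'$ has modulus $\Gamma(1+H)(4/|\xi|)^H|\mathrm J_H(|\xi|/2)|$. Since $\int_0^\infty\mathrm J_H(u)^2\,du/u=1/(2H)$, formula (4) gives $\|F\|^2=\bar I_H$. Let $\tilde F$ be $F$ rescaled to $[s,t]$, and take $h=\tilde F/\int\sigma\,d\tilde F$. The denominator is at least $\underline\sigma$. ∎

For the exact constant we need a wider substitute, which agrees with the jump on the grid and has nearly minimal norm.

**Lemma 6.4.** *Let $d\ge1$ be an integer bounded by a fixed power of $\log n$, and let $d<j\le n-d$. Put $V_j=[(j-1-d)/n,(j+d)/n]$. There is $h\in\mathcal H$, varying only on $V_j$, such that $g_h=\mathbf 1_{[j/n,1]}$ at all grid points and outside $V_j$, and*
$$\|h\|\le\sqrt{I_H}\;n^H\sigma_{j/n}^{-1}\,(1+Cd^{-H}).$$

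*Proof.* *Step 1: interpolation on the integers.* Define $h_*$ by (4) with
$$\psi_*(\xi)=\frac{c_H|\xi|^{1-2H}(1-e^{-i\xi})}{i\xi\,f_H(\xi)} .$$
Folding the integrals onto $[-\pi,\pi]$ gives $\|h_*\|^2=I_H$ and $h_*(k+1)-h_*(k)=\mathbf 1\{k=0\}$. Hence $h_*(k)=\mathbf 1\{k\ge1\}$ for $k\in\mathbb Z$.

*Step 2: truncation.* Let $h_0$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The Fourier transform $\psi_0$ of $h_0'$ is a Schwartz function with $\psi_0(0)=1$. Put $v(\xi)=(\psi_*(\xi)-\psi_0(\xi))/(i\xi)$. By (3),
$$\psi_*(\xi)=\frac{i\xi}{(e^{i\xi}-1)\big(1+|\xi|^{1+2H}\Xi(\xi)\big)},\qquad|\xi|\le\pi .$$
Thus $v$ is $H$-Hölder continuous on $[-\pi,\pi]$. The function $|\xi|^{1+2H}\psi_*(\xi)/\xi$ is $2\pi$-periodic and, by the same formula, $H$-Hölder continuous. Therefore
$$|v(\xi)|\le\frac C{(1+|\xi|)^{1+2H}},\qquad 
|v(\xi)-v(\xi-s)|\le\frac{C|s|^H(1+|s|)^3}{(1+|\xi|)^{1+2H}}. \tag{9}$$

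The function $u=h_*-h_0$ vanishes on $\mathbb Z$. By the Riemann–Lebesgue lemma this forces $\int v=0$, so $u$ is the inverse Fourier transform of $v$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and put $h_d=h_0+u\,\chi(\cdot/d)$. Then $h_d=h_*$ on $\mathbb Z$, and $h_d$ varies only on $[-d,d]$. The Fourier transform of $u\,\chi(\cdot/d)$ is
$$v_d(\xi)=\frac1{2\pi}\int v(\xi-s/d)\,\hat\chi(s)\,ds .$$
By (9), $|v_d(\xi)-v(\xi)|\le Cd^{-H}(1+|\xi|)^{-1-2H}$. Formula (4) now gives $\|h_d-h_*\|\le Cd^{-H}$.

*Step 3: correction for the volatility.* Put $\tilde h(t)=h_d(nt-j+1)/\sigma_{j/n}$ and $e_i=\Delta_ig_{\tilde h}-\mathbf 1\{i=j\}$. Then $e_i=0$ for cells outside $V_j$. For the other cells, (2) gives
$$|e_i|=\big|\mathbb E[N_{\tilde h}(\Delta_iY-\sigma_{j/n}\Delta_iB)]\big|\le C\,d\,n^{-\alpha/2}.$$
For each of these cells, subtract from $\tilde h$ its ramp multiplied by $e_i$. The resulting function has the required values. Its norm differs from $\|\tilde h\|$ by at most $Cd^2n^{H-\alpha/2}=o(n^Hd^{-H})$. ∎

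### 6.4. Proof of the lower bound

Write $\mathbb P_\tau=\mathbb P_{\tau,\delta(\tau)}$. We use the following *coupling principle*, which holds by induction on the stage. Suppose two paths agree outside a set $W$, and run a scheme on both with the same seed. The two runs select the same times up to and including the first stage that meets $W$. If no stage meets $W$, they have the same output.

For an integer $K\ge1$, divide every cell into $K$ equal half-open intervals, and let $Q_K(\tau)$ be the one containing $\tau$. Its interior $Q_K^\circ(\tau)$ contains no grid point. Put
$$p_k(K)=\int_0^1\mathbb P_\tau\big(T_k\cap Q_K^\circ(\tau)\ne\emptyset\big)\,d\tau .$$

**Lemma 6.5.** *Suppose that $z\to\infty$ and $|\delta(\tau)|\le Czn^{-H}$. Let $K_1\ge1$ be integers with $z^2K_1^{2H}=o(\log^{(r)}n)$. Then there are integers $K_r$ with $z^2K_r^{2H}=o(\log n)$ such that*
$$p_r(K_r)\le p_1(K_1)+o(1)$$
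*for every scheme with at most $n$ observation times off the grid.*

*Proof.* By Lemma 6.3 there is a constant $C_0\ge1$ such that the ramp over $Q_K(\tau)$, multiplied by $\delta(\tau)$, has squared norm at most $C_0z^2K^{2H}$. Define recursively
$$E_k=C_0z^2K_k^{2H},\qquad K_{k+1}=\lceil e^{2E_k}\rceil .$$

If $T_k$ misses $Q^\circ_{K_k}(\tau)$, then replacing the jump by this multiple of the ramp over $Q_{K_k}(\tau)$ does not change $T_{k+1}$. For the path with the ramp, apply (5) with $\nu^2=\Lambda=E_k$ to the event that $T_{k+1}$ meets $Q^\circ_{K_{k+1}}(\tau)$. Under $\mathbb P_0$ the set $T_{k+1}$ does not depend on $\tau$, and it meets $Q^\circ_{K_{k+1}}(\tau)$ for a set of $\tau$ of measure at most $1/K_{k+1}$. Hence
$$p_{k+1}(K_{k+1})\le p_k(K_k)+\Phi\big(-\sqrt{E_k}/2\big)+\frac{e^{E_k}}{K_{k+1}}\le p_k(K_k)+2e^{-E_k/8}.$$

Since $E_1\to\infty$, we have $E_k+1\le E_{k+1}\le e^{5E_k}$ for all $k$. The error terms therefore sum to $o(1)$, whatever the value of $r$.

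It remains to bound $E_r$. Put $a_k=\log^{(r+1-k)}n$ and $\theta=E_1/a_1$, so that $\theta\to0$. Then $a_1\ge1/\theta\to\infty$, and hence $a_{k+1}=e^{a_k}$. If $E_k\le\theta a_k$, then
$$E_{k+1}\le e^{a_k/2}\le a_{k+1}/a_k\le\theta a_{k+1}.$$
By induction, $E_r\le\theta\log n$. ∎

**Proposition 6.6.** *Let Assumptions 2.1 and 2.2 hold, and let $\delta=\delta_{n,x}$. There are a finite partition of the cells into intervals $Q$, functions $h_Q\in\mathcal H$ and sets $W_Q\subset[0,1]$ with the following properties. Here $Q(\tau)$ denotes the interval containing $\tau$.*

*(a) For $\tau\in Q$, we have $g_{h_Q}=\delta(\tau)\mathbf 1_{[\tau,1]}$ outside $W_Q$.*

*(b) We have $\|h_Q\|^2\le2\log(n/m)+o(\log n)$, and $h_Q$ varies only on an interval of length at most $n^{-1+o(1)}$ containing $Q$.*

*(c) Every point belongs to at most $n^{o(1)}$ of the sets $W_Q$.*

*(d) For every grid scheme with budget $m$,*
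$$\int_0^1\mathbb P_\tau\big(T_r\cap W_{Q(\tau)}\ne\emptyset\big)\,d\tau\le\Phi(x)+o(1).$$

*Proof.* Put $\ell=(2H)^{-1}\log^{(r+1)}n$, so that $z^2/2=\log(n/m)+\ell$. Let $d=\lceil z^{2/H}\rceil$ and $\Lambda=z^2/2-2\sqrt z$.

For $d<j\le n-d$, let $h_j$ be the function of Lemma 6.4 multiplied by the value of $\delta$ on cell $j$. These functions satisfy a common bound $\|h_j\|\le\nu$ with $\nu=z+x+o(1)$, and therefore
$$\Phi\Big(\frac{\nu^2-2\Lambda}{2\nu}\Big)\to\Phi(x). \tag{10}$$
The remaining $2d$ boundary cells have total length $o(1)$. We treat the indices $n$ in two cases.

*Case 1: $\ell<\sqrt z$.* Take the cells themselves as the partition. For an interior cell $Q$ with index $j$, let $h_Q=h_j$, and let $W_Q$ be $V_j$ with the grid points removed. For a boundary cell, let $h_Q=0$ and $W_Q=[0,1]$. Properties (a)–(c) hold because $\nu^2=2\log(n/m)+O(z)$ and $d=n^{o(1)}$.

By the coupling principle, the event in (d) is unchanged when the jump is replaced by $g_{h_Q}$. A given set of $m$ follow-up times meets $W_Q$ for at most $m(2d+2)$ interior cells. By (5) and (10), the integral in (d) is at most
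$$\Phi(x)+o(1)+e^\Lambda\,\frac{m(2d+2)}n\le\Phi(x)+o(1)+(2d+2)e^{-\sqrt z}=\Phi(x)+o(1).$$

*Case 2: $\ell\ge\sqrt z$.* Now $\log^{(r)}n=e^{2H\ell}$. Put $K_1=\lceil e^{\ell-\sqrt z}\rceil$. Then
$$z^2K_1^{2H}\le4z^2e^{-2H\sqrt z}\log^{(r)}n=o(\log^{(r)}n).$$
The set $T_1$ depends only on the seed and the grid observations. For $\tau$ in an interior cell $j$, these are unchanged when the jump is replaced by $g_{h_j}$. By (5) and (10),
$$p_1(K_1)\le\Phi(x)+o(1)+\frac{e^\Lambda m}{nK_1}\le\Phi(x)+o(1)+e^{-\sqrt z}.$$
Take $K_r$ from Lemma 6.5, and use the partition into the intervals $Q_{K_r}(\tau)$. Let $W_Q$ be the interior of $Q$, and let $h_Q$ be the ramp over $Q$ multiplied by the value of $\delta$ on $Q$. Then $\|h_Q\|^2=o(\log n)$, and (a)–(d) hold. ∎

**Proof of Theorem 2.** By the coupling principle and parts (a) and (d) of Proposition 6.6,
$$\int_0^1\mathbb P_\tau(\varphi=1)\,d\tau\le\Phi(x)+o(1)+\int_0^1\mathbb P\big(\varphi\text{ rejects on the path }Y+g_{h_{Q(\tau)}}\big)\,d\tau .$$
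Since $m\ge n^\varepsilon$, part (b) allows us to apply Lemma 6.1 with $\eta=\varepsilon/2$. The last integral is therefore $\mathbb P_0(\varphi=1)+o(1)$. This gives $R(\varphi,\delta_{n,x})\ge1-\Phi(x)-o(1)$. ∎

### 6.5. Proof of the localization result

**Proof of Theorem 3.** *Attainment.* The proof of Theorem 1 shows the following for $\tau\in[n^{-1/2},1-n^{-1/2}]$. With probability at least $\Phi(x)-o(1)$, the test rejects, $j^*$ is the only surviving cell, and $A_{j^*,1}$ does not occur. For $q=0$ the error is then at most $n^{-1}$.

For $q\ge1$, the $i$th additional stage uses increments from the division of cell $j^*$ into $\lfloor m/(2q)\rfloor^i\ge\bar L_1$ equal parts. Their continuous components are at most $\underline\sigma n^{-H}/2<\delta(\tau)/2$ in modulus. So every stage keeps the part containing the jump. The final error is $O(n^{-1}m^{-q})=o(n^{-1}m^{-\beta})$.

*Optimality.* Apply Proposition 6.6 to the first $r$ follow-up stages of the scheme. For a path $y$, define
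$$y^\tau=y-g_{h_{Q(\tau)}}+\delta(\tau)\mathbf 1_{[\tau,1]} .$$
Under $\mathbb P_\tau$ we then have $X=(Y+g_{h_{Q(\tau)}})^\tau$. Let $A_\tau$ be the set of pairs $(u,y)$ for which the run on $y^\tau$ with seed $u$ satisfies
$$T_r\cap W_{Q(\tau)}=\emptyset\qquad\text{and}\qquad|\hat\tau-\tau|\le n^{-1}m^{-\beta}.$$
By part (d), it suffices to prove that $\int_0^1\mathbb P\big((U,Y+g_{h_{Q(\tau)}})\in A_\tau\big)\,d\tau\to0$.

Fix $(u,y)$. We count the values that $\hat\tau$ takes on the paths $y^\tau$ with $(u,y)\in A_\tau$. If the run on $y$ never meets $W_{Q(\tau)}$, the output is that of the run on $y$. For $q=0$ this is the only possibility.

Otherwise, the run on $y$ first meets $W_Q$, where $Q=Q(\tau)$, at a stage later than $r$. By (c), there are at most $mn^{o(1)}$ such intervals $Q$. Let $m_Q$ be the number of new times in $Q$ at that stage. These are follow-up times of the run on $y$, so $\sum_Qm_Q\le m$.

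For $\tau\in Q$, the value $y^\tau(t)$ depends on $\tau$ only through $\mathbf 1\{t\ge\tau\}$. The stage in question thus has at most $m_Q+1$ outcomes. Each of the at most $q-1$ later stages has at most $m+1$ outcomes. In total, $\hat\tau$ takes at most $m^qn^{o(1)}$ values.

Define $\eta>0$ by $2\eta=\varepsilon(\beta-q+1)$. The count gives
$$\int_0^1\mathbb P\big((U,Y)\in A_\tau\big)\,d\tau\le2n^{-1}m^{-\beta}\,m^qn^{o(1)}\le\frac mn\,n^{-2\eta+o(1)} .$$
Now apply (5) with $\nu^2=2\log(n/m)+\eta\log n$ and $\Lambda=\log(n/m)+\eta\log n$, as permitted by (b). After integration over $\tau$, both terms tend to zero. ∎

### 6.6. Proofs for arbitrary designs

**Proof of Theorem 4.** *Lower bounds.* Suppose first that $z\to\infty$ and $\delta_n\le azn^{-H}$. Fix $\theta\in(0,1)$ and put
$$b=\Big(\frac{a^2\bar I_H}{\theta^2\underline\sigma^2}\Big)^{1/(2H)}.$$
Condition on $U$. The set $T_0$ divides $[0,1]$ into at most $n+1$ gaps, and those shorter than $b/n$ have total length at most $b+o(1)$. For $\tau$ in any other gap, the ramp over that gap multiplied by $\delta_n$ has norm at most $\theta z$. It produces the same observations on $T_0$ as the jump, and hence the same set $T_1$.

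Take $K_1=\lceil e^{z^2/2-\sqrt z}\rceil$ and $\Lambda=z^2/2-2\sqrt z$. By (5),
$$p_1(K_1)\le b+o(1)+\Phi\Big(\frac{\theta^2z^2-2\Lambda}{2\theta z}\Big)+\frac{e^\Lambda}{K_1}=b+o(1).$$
As in Case 2 above, $z^2K_1^{2H}=o(\log^{(r)}n)$. So Lemma 6.5 gives $p_r(K_r)\le b+o(1)$. The ramps over $Q_{K_r}(\tau)$, multiplied by $\delta_n$, have squared norm $o(\log n)$. The coupling principle and Lemma 6.1 then give $R_n^*\ge1-b-o(1)$.

Letting $\theta\uparrow1$ proves the lower bound in (ii). Letting $a\downarrow0$ proves the first assertion of (i) when $z\to\infty$.

By passing to subsequences, it remains to prove that assertion for bounded $z$, in which case $n^H\delta_n\to0$. Choose $K\to\infty$ so slowly that the ramps over $Q_K(\tau)$, multiplied by $\delta_n$, have norm $o(1)$. The coupling principle and (5) with $\Lambda=1$ give $p_r(K)\le o(1)+e/K$. Lemma 6.1 again yields $R_n^*\to1$.

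*Upper bounds.* In the second assertion of (i) and in (ii), we have $M=n^H\delta_n\to\infty$. Put $m=\lfloor n/\min\{M,\log n\}\rfloor$ and $n'=n-m-1$, so that $n'\sim n$. A grid scheme with $n'$ cells and budget $m$ uses at most $n$ observations. It satisfies Assumption 2.2, and its boundary $z'$ obeys $z'\le z+o(M)$.

In (i) we have $z'=o(M)$. Theorem 1, applied for every $x$, gives $R_n^*\to0$.

In (ii), fix $0<b<\min\{1,(a^2I_H)^{1/(2H)}\}$ and apply the test to the rescaled process $(b^{-H}X_{bt})_{t\in[0,1]}$. A jump in $(0,b)$ has standardized size $\sqrt{I_H}\,b^{-H}az(1+o(1))$, which exceeds $z'$ by a diverging amount. Thus $\limsup R_n^*\le1-b$, and the upper bound follows.

*Comparison of the constants.* Put
$$b_H=\frac1{\pi c_H}\int_0^\pi\lambda^{2H-1}d\lambda .$$
The ratio $\bar I_H/b_H=(4/\pi)^{2H}\Gamma(1+H)^2$ is log-convex in $H$. It equals $1$, $1$ and $16/\pi^2$ at $H=0$, $1/2$ and $1$. So it is at most $1$ on $(0,1/2]$ and less than $2$ on $[1/2,1)$.

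For $H\ge1/2$, the identity $f_{1/2}\equiv1$ implies $f_H(\lambda)\le c_H|\lambda|^{1-2H}$ on $[-\pi,\pi]$. Hence $I_H\ge b_H$.

For $H<1/2$ we use
$$\pi^{1+2H}\,\Xi(\lambda)\le\pi^{1+2H}\,\Xi(\pi)=1+2\sum_{k\ge1}(2k+1)^{-1-2H}\le1+\frac1{2H}.$$
Then (3) and Jensen's inequality give
$$\frac{I_H}{b_H}\ge\int_0^1\frac{2Hu^{2H-1}\,du}{1+\big(1+\frac1{2H}\big)u^{1+2H}}\ge\Big(1+\frac{1+2H}{1+4H}\Big)^{-1}\ge\frac12 .$$
In both cases $\bar I_H\le2I_H$. The values at $H=1/2$ follow from the definitions. ∎

**Proof of Corollary 4.2.** The first claim follows from Theorem 4(i), since $z_n\ge1$. The sequence $z_n$ is bounded if and only if $\log^*n-r_n$ is bounded above. If $z_n$ is bounded, Theorem 4(i) gives $R_n^*\to0$ whenever $n^H\delta_n\to\infty$. Otherwise, choose $\delta_n$ with $n^H\delta_n\to\infty$ and $n^H\delta_n=\sqrt{z_n}$ along a subsequence on which $z_n\to\infty$. Along that subsequence, $R_n^*\to1$. ∎
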